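\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Upper and Lower Bounds\\ for Policy Search with Smooth Action Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rollout methods that learn a policy without a value function rest on the
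idea that differences between action values can be simple even when the
values are not. This paper asks whether such simplicity is enough for
efficient learning from a simulator. The optimal action gaps are assumed
to be $\alpha$-H\"older on $[0,1]^d$, and nothing is assumed about the
value function or the dynamics. The answer depends on the dimension. If
$d<2\alpha$, polynomially many rollouts suffice. If $d>4\alpha$, for
example with Lipschitz gaps in five dimensions, no algorithm is polynomial
in the horizon $H$, although a classifier on a grid of polynomial size is
near-optimal. Once $d/\alpha$ is of order $\log^3H$, every algorithm needs
$e^{\Omega(H)}$ simulator calls. The lower bounds hold with two actions,
constant accuracy and known transitions.
\end{abstract}

\section{Introduction}

Classification-based policy iteration \cite{LP03,FYG06} labels states with
their best actions using rollouts, and fits a classifier to the labels.
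Its standard justification is that a good policy may be much simpler than
the value function \cite{FPBG15}. Only differences between action values
matter for control, so an irregular component common to all actions should
not have to be learned. The same idea underlies advantage learning
\cite{Baird93} and the estimation of treatment regimes
\cite{Murphy03,Robins04}.

Dimitrakakis and Lagoudakis \cite{DL08} bounded the cost of one improvement
step on a grid. They assume that the action values of every policy are
H\"older continuous, but attribute their savings to the structure of the
differential value function alone. This suggests asking whether the same
structure suffices for the whole learning problem. Suppose that the
\emph{optimal action gaps} are H\"older continuous, while the values are
arbitrary. A grid of polynomial size then represents a near-optimal policy,
and even the cost of each mistake. Can that policy be found with
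polynomially many simulator calls?

We show that in general it cannot. Let $H$ be the effective horizon, $d$
the dimension and $\alpha\in(0,1]$ the H\"older exponent. The number of
calls needed to find a policy whose value is within $1$ of optimal is
\begin{center}
\begin{tabular}{lll}
$H^{O(1)}$ & for fixed $d<2\alpha$ & (Proposition~\ref{prop:upper}),\\[2pt]
at least $H^{(\log H)^{c/\log\log\log H}}$ & for fixed $d>4\alpha$
 & (Proposition~\ref{prop:fixed}),\\[2pt]
at least $e^{cH}$ & for $d\ge C\alpha\log^3H$ & (Proposition~\ref{prop:high}).
\end{tabular}
\end{center}
The two lower bounds are the main results. They apply to all algorithms,
so no allocation rule, classifier or critic avoids them. If the optimal
action values themselves are H\"older, then $H^{O(d/\alpha)}$ calls always
suffice. Smoothness of the value function is therefore a real statistical
resource, even for a learner that only wants a policy.

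Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:alg} describes a rollout algorithm
for the low-dimensional case. Section~\ref{sec:theory} proves the three
bounds, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We consider Markov decision processes (MDPs) with state space $\CS$, a
finite action set $\CA$, a known start state $s_0$ and discount factor
$\gamma=1-1/H$. Policies are stationary and may be randomised. The value
of $\pi$ is $V^\pi$, the optimal value functions are $V^*$ and $Q^*$, and
the \emph{action gap} is
\[
\Delta^*(s,a)=V^*(s)-Q^*(s,a)\ge0 .
\]
A policy is \emph{$\epsilon$-optimal} if $V^\pi(s_0)\ge V^*(s_0)-\epsilon$.
In one \emph{call} to the simulator, the learner chooses any pair $(s,a)$
and receives a sampled reward and next state. Calls may be adaptive, and
computation is free.

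\subsection{Rollout estimates}

A \emph{rollout} of $\pi$ starts in $s_0$, stops after each step with
probability $1-\gamma$, and reports the state, action and reward of its
last step. It uses $H$ calls on average. The reported pair has the
discounted occupancy distribution $\mu_\pi$, and the reported reward has
mean $J(\pi)=V^\pi(s_0)/H$. With $J^*=V^*(s_0)/H$, the performance
difference identity \cite{KL02} reads
\begin{equation}\label{eq:pd}
J(\pi)+\E_{\mu_\pi}\Delta^*=J^* .
\end{equation}

\section{Related work}\label{sec:related}

Polynomial bounds are known under two stronger conditions. If $Q^*$ is
H\"older, aggregating states on a grid gives an accurate finite MDP
\cite{TVR96}, which can be solved with $(H/\epsilon)^{O(d/\alpha)}$ calls
for a fixed number of actions \cite{AMK13}; see also \cite{SX18,DVZ19}. If
the action-value differences of \emph{every} policy are H\"older, rollouts
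at the grid points give a uniformly near-greedy step, as in \cite{DL08},
and the usual bound for approximate policy iteration \cite{BT96} applies.
Later analyses of classification-based methods \cite{LGM16,FPBG15} likewise
need the greedy policies of the iterates to be well approximated. Our
condition concerns the optimal gaps only.

The closest lower bounds concern linear value functions. Du et
al.~\cite{DKWY20} hide the solution among nearly orthogonal vectors. Weisz
et al.~\cite{WAS21} amplify the hidden signal repeatedly, and in
\cite{WSG22} the agent spells out a hidden binary vector over several
rounds. Kane et al.~\cite{KLLM22} compare an instance with a copy whose
informative rewards are removed. We use all four ideas. Those constructions
do not answer our question, since their gaps depend on a high-dimensional
description of the state. Ours must be smooth in as few as five
coordinates, with no approximation error at any scale.

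The proof for high dimension is inspired by Bernoulli factories
\cite{NP05} and uses the Poisson estimator \cite{BPRF06}. The proof for
fixed dimension uses the Ruzsa--Szemer\'edi graphs of Fischer et
al.~\cite{FLNRRS02}, with the matching size obtained in \cite{GKK12}. It
also uses a decomposition in the style of Gowers and Wolf \cite{GW11} and
the inverse theorem for the $U^3$ norm \cite{Sam07,GGMT}. To our knowledge,
the reduction in Lemma~\ref{lem:reduction} and the expansion in
Lemma~\ref{lem:equality} are new. The upper bound is included for contrast.
It combines \eqref{eq:pd}, which is also the basis of
\cite{Murphy03,Robins04}, with the standard analysis of misspecified linear
bandits \cite{LSW20}.

\section{An algorithm that uses only the gaps}\label{sec:alg}

By \eqref{eq:pd}, the rollouts of any policy give a linear equation in the
unknowns $J^*$ and $\Delta^*$. No other value appears in it.
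Algorithm~\ref{alg:consistent} collects such equations on a grid, and
always tries the most optimistic solution consistent with them.

Given $\zeta\in(0,1)$, divide $[0,1]^d$ into
$\lceil\zeta^{-1/\alpha}\rceil^d$ equal cells, and let $n$ be the number of
cell--action pairs. Let $\Theta$ be the set of $\theta\in[0,H]^n$ that
vanish for at least one action in each cell.

\begin{algorithm}[ht]
\caption{\textsc{Consistent}}\label{alg:consistent}
\begin{algorithmic}
\STATE \textbf{Input:} $\zeta$, number of rounds $T$, rollouts per round $c$
\FOR{$i=1,\dots,T$}
\STATE Choose $(J_i,\theta_i)\in[0,1]\times\Theta$ maximising $J_i$ subject to
$|\hat J_j+\langle\hat\mu_j,\theta_i\rangle-J_i|\le2\zeta$ for all $j<i$.
If there is no solution, leave the loop.
\STATE Let $\pi_i$ take, in each cell, an action at which $\theta_i$ vanishes.
\STATE Perform $c$ rollouts of $\pi_i$. Let $\hat J_i$ be the mean reported
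reward and $\hat\mu_i$ the empirical distribution of the reported
cell--action pairs.
\ENDFOR
\STATE \textbf{return} the $\pi_i$ with the largest $\hat J_i$
\end{algorithmic}
\end{algorithm}

\section{Complexity of policy search with smooth gaps}\label{sec:theory}

\subsection{Conditions}

\begin{assumption}[Bounded states and rewards]\label{ass:bounded}
$\CS=[0,1]^d$, and all rewards lie in $[0,1]$.
\end{assumption}

\begin{assumption}[H\"older gaps]\label{ass:holder}
For a known $\alpha\in(0,1]$ and all $s,s',a$,
\[
|\Delta^*(s,a)-\Delta^*(s',a)|\le\|s-s'\|_\infty^\alpha .
\]
\end{assumption}

\begin{remark}
Take a grid with $\lceil(H/\epsilon)^{1/\alpha}\rceil^d$ cells, and play in
each cell an action that is optimal at its centre. By \eqref{eq:pd}, this
policy is $\epsilon$-optimal. So the \textsc{Oracle} method of \cite{DL08}
still works when given optimal labels. The only difficulty is to obtain the
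labels.
\end{remark}

Throughout, $D=d/\alpha$. Let $N(H,d,\alpha)$ be the least budget of calls
with which some algorithm returns a $1$-optimal policy with probability at
least $1/2$, in every two-action MDP satisfying both assumptions.

\subsection{Low dimension: the \textsc{Consistent} algorithm}

\begin{proposition}\label{prop:upper}
Let $d<2\alpha$ and $\epsilon,\delta\in(0,1)$. With suitable inputs,
Algorithm~\ref{alg:consistent} returns an $\epsilon$-optimal policy with
probability at least $1-\delta$. Its expected number of calls is at most
$(2|\CA|H/\epsilon)^{C}\log(2/\delta)$, where $C$ depends only on $d$ and
$\alpha$.
\end{proposition}

\begin{proof}
Put $\bar\epsilon=\epsilon/H$, let $\zeta\le\bar\epsilon/16$, and set
$T=\lfloor\bar\epsilon^2/(256\zeta^2)\rfloor$. Let $\theta^*\in\Theta$ hold
the gaps at the cell centres, so that it is within $\zeta$ of $\Delta^*$
everywhere. Take $c=\lceil(H+1)^2\zeta^{-2}\log(4T/\delta)\rceil$. By
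\eqref{eq:pd} and Hoeffding's inequality, with probability at least
$1-\delta$ every round satisfies
\[
|\hat J_i-J(\pi_i)|\le\zeta,\qquad
|\hat J_i+\langle\hat\mu_i,\theta^*\rangle-J^*|\le2\zeta .
\]
Then $(J^*,\theta^*)$ is always feasible, so $J_i\ge J^*$. It suffices to
show that $\hat J_i\ge J^*-\bar\epsilon/2$ for some $i$.

Suppose not, and let $h_i=(J_i-J^*)\ind-(\theta_i-\theta^*)$. The
constraints give $|\langle\hat\mu_j,h_i\rangle|\le4\zeta$ for $j<i$. Since
$\langle\hat\mu_i,\theta_i\rangle=0$,
\[
\langle\hat\mu_i,h_i\rangle\ge J^*-\hat J_i-2\zeta\ge\bar\epsilon/4 .
\]
Let $\Lambda_i=\lambda I+\sum_{j<i}\hat\mu_j\hat\mu_j^\top$ with
$\lambda=4\zeta^2/(H^2n)$. As $\|h_i\|_2^2\le4H^2n$, we have
$h_i^\top\Lambda_ih_i\le16\zeta^2T$. By Cauchy--Schwarz,
$\hat\mu_i^\top\Lambda_i^{-1}\hat\mu_i\ge1$, so $\det\Lambda_i$ at least
doubles in every round. Bounding the final determinant by means of the
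trace gives
\[
T\le n\log_2\bigl(1+TH^2/(4\zeta^2)\bigr).
\]
Here $T$ is of order $\bar\epsilon^2\zeta^{-2}$, while
$n\le2^d|\CA|\zeta^{-D}$ and $D<2$. The inequality therefore fails for
$\zeta=(\bar\epsilon/(2|\CA|))^{C'}$ with $C'=C'(d,\alpha)$ large enough.
The expected number of calls is at most $TcH$.
\end{proof}

\subsection{A family of hard MDPs}

In the hard instances, the agent repeatedly guesses a hidden word
$\sigma(y)\in\{\pm1\}^k$, one letter at a time, where $y$ is uniform on a
finite set $Y$. A guess $b\in\{\pm1\}^k$ is worth a multiple of
\[
\rho_b(y)=\frac1k\sum_{i=1}^kb_i\sigma_i(y).
\]
This is additive over the letters, so the gap at a letter does not depend
on the earlier letters. Paying $\rho_b$ as a reward would reveal the word.
Instead, we pay almost all of it by sending the agent to further guessing
games with the right optimal values. The next definitions describe the
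games that are available.

\begin{definition}[Dictionary]
A \emph{dictionary} is a countable set $\CF$ of functions on $Y$, closed
under negation, in which each $f$ takes values in $\{\pm w_f\}$ for some
\emph{weight} $w_f\in(0,1]$. Its \emph{cost} is $\sum_fw_f^D$. For
$F:Y\to\mathbb R$, put
\[
\|F\|_\CF=\inf\Bigl\{\sum_f\lambda_f:\ F=\sum_f\lambda_ff,\ \lambda_f\ge0\Bigr\}.
\]
\end{definition}

The cost will measure the volume of state space that the games occupy.
Clearly $\sup|F|\le\|F\|_\CF$, and $\|\cdot\|_\CF$ is homogeneous and
subadditive. If $\CF\CF'$ is the dictionary of pairwise products, then
$\|FF'\|_{\CF\CF'}\le\|F\|_\CF\|F'\|_{\CF'}$, and its cost is at most the
product of the costs. Finally, if $|F|\le w$, then
\begin{equation}\label{eq:threshold}
F=\E_\theta\,[\,w\sign(F-\theta)\,],\qquad\theta\text{ uniform on }[-w,w].
\end{equation}
When $F$ takes at most $L$ values, at most $L+1$ distinct
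\emph{thresholds} $\sign(F-\theta)$ occur in this average.

\begin{definition}[Masked words]
The words $\sigma(y)$, $y\in Y$, are \emph{$(W,\xi)$-masked} if there is a
dictionary $\CF$ of cost at most $W$, containing the constant $1$, with the
following property. For every $b\in\{\pm1\}^k$ there is a function $R_b$
with
\[
\|R_b\|_\CF<1/12,\qquad \E_y|\rho_b(y)-R_b(y)|\le\xi .
\]
\end{definition}

\begin{lemma}\label{lem:reduction}
Suppose that $(W,\xi)$-masked words of length $k\ge5$ exist, and put
$Z=3kW^2$. If $H\ge200kZ^{1/D}$, then
\[
N(H,d,\alpha)\ge\frac1{2\xi}-12k .
\]
This holds even if the learner knows the transition model.
\end{lemma}

\begin{proof}
Write $R_b=\sum_g\lambda_g(b)g$ with $\lambda_g(b)\ge0$ and
$\sum_g\lambda_g(b)\le1/12$. Fix $y$, suppress it from the notation, and
put $f^+=w_f+f\in\{0,2w_f\}$. Note that $\gamma^{k+2}\ge1/2$. We use signed
rewards at first and rescale them later.

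\emph{Core states.} The actions are $a=\pm1$. Any transition probability
not assigned below goes to $s_0$.
\begin{enumerate}
\item In $s_0$, the reward is $-2\gamma^{k+1}$ and the next state is
$(1,\emptyset)$.
\item In $(f,u)$, where $f\in\CF$ and $u\in\{\pm1\}^i$ with $0\le i<k$, the
reward is $0$ and the next state is $(f,ua)$.
\item In $(f,b)$, where $b\in\{\pm1\}^k$, the reward is $f^+(\rho_b-R_b)$.
The next state is $[f,g]$ with probability $3\gamma^{-k-2}\lambda_g(b)$.
These probabilities sum to at most $1/2$.
\item In $[f,g]$, where $f,g\in\CF$, put $c=\gamma^{k+1}w_fw_g/3$. Action
$+1$ has reward $-4c$, and leads to $(f,\emptyset)$ with probability
$w_g/3$ and to $(g,\emptyset)$ with probability $2w_f/3$. Action $-1$ has
reward $-2c$, and leads to $(-f,\emptyset)$ with probability $w_g/3$.
\end{enumerate}
All rewards lie in $[-3,3]$. Only the rewards of type 3 depend on $y$, and
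no transition does.

\emph{Optimal values.} We claim that, for $0\le i=|u|\le k$,
\begin{gather*}
V^*(s_0)=0,\qquad V^*[f,g]=\tfrac13\gamma^{k+1}f^+g,\\
V^*(f,u)=\gamma^{k-i}f^+\,\frac{\sum_{j\le i}u_j\sigma_j+k-i}{k}.
\end{gather*}
This function is bounded, so it suffices to check the Bellman equation.
Type 1 holds because $1^+=2$. In type 2, the action $\sigma_{i+1}$ attains
the maximum because $f^+\ge0$. In type 3, both actions are worth
$f^+(\rho_b-R_b)+f^+\sum_g\lambda_g(b)g=f^+\rho_b$. In type 4, write
$f=w_f\varphi$ and $g=w_g\psi$. The two actions are worth
$c(\varphi+2\psi-1)$ and $c(-\varphi-1)$. For $\varphi,\psi\in\{\pm1\}$,
the larger of these is $c(1+\varphi)\psi$, as claimed.

Let $G(s)=Q^*(s,+1)-Q^*(s,-1)$, so that $\Delta^*(s,a)=\max\{0,-aG(s)\}$.
Then
\[
G(f,u)=2\gamma^{k-i}f^+\sigma_{i+1}/k\quad(i<k),\qquad G[f,g]=2c(\varphi+\psi),
\]
and $G=0$ in types 1 and 3. Divide the core states into classes, and give
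each class a size $\omega$. The type 2 states with given $(f,i)$ form a
class of size $w_f$. Each $[f,g]$ forms a class of size $w_fw_g$. The
states of types 1 and 3 form one class of size $1$. For every $y$, the
function $G$ is constant on each class, with $|G|\le2\omega$. Moreover,
$\sum\omega^D\le kW+W^2+1\le Z$.

\emph{Embedding in the cube.} Give each class a cube whose side $\ell$ is
the largest power of two not exceeding $(\omega^D/Z)^{1/d}$. Then
$\ell^\alpha\ge\omega Z^{-1/D}/2$ and $\sum\ell^d\le1$. Placing the cubes
in dyadic positions, in order of decreasing side, packs them into $[0,1]^d$
with disjoint interiors. For each cube, define the bump
\[
\chi(z)=\min\{1,\ 4\,\mathrm{dist}_\infty(z,\text{complement of the cube})/\ell\}.
\]
Put the states of the class at distinct points where $\chi=1$, and choose
one of them as a representative $s$. In the last class, choose $s_0$. Any
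other interior point $z$ of the cube has reward $\chi(z)r(s,a)$. It moves
as $s$ does with probability $\chi(z)$, and otherwise moves to $s_0$. All
remaining points have reward $0$ and move to $s_0$.

Every transition leads to a core state and $V^*(s_0)=0$, so
$G(z)=\chi(z)G(s)$ throughout the cube, and $G=0$ outside the cubes. Each
bump satisfies $|\chi(z)-\chi(z')|\le4\ell^{-\alpha}\|z-z'\|_\infty^\alpha$,
and two points involve at most two bumps. Hence $G$ is $\alpha$-H\"older
with constant $K=32Z^{1/D}$. Replace each reward $r$ by a Bernoulli reward
with mean $1/2+r/K$. This divides all gaps and regrets by $K$, so the
resulting MDP $M_y$ satisfies both assumptions.

\emph{No fixed policy is good.} Let $M_0$ be the same MDP with the type 3
rewards set to zero before rescaling. It does not depend on $y$. Fix a
policy $\pi$ and use the signed rewards. In $M_0$, all rewards are
non-positive and each visit to $s_0$ costs at least $1$. A game takes at
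most $k+2$ steps and ends in $s_0$ with probability at least $1/2$. So the
return time $\tau$ to $s_0$ has $\E\tau\le2k+5\le3k$, and
\[
V_0^\pi(s_0)\le-\frac1{1-\E\gamma^\tau}\le-\frac{H}{\E\tau}\le-\frac H{3k}.
\]
Trajectories have the same law in $M_0$ and $M_y$, so
$\E_y|V_y^\pi(s_0)-V_0^\pi(s_0)|\le2\xi H$. By Markov's inequality,
$V_y^\pi(s_0)\le-H/(6k)$ for all but a fraction $12k\xi$ of the $y$. Since
$V^*_y(s_0)=0$, the regret after rescaling is then at least $H/(6kK)>1$.

\emph{The calls reveal nothing.} Couple the runs of an algorithm on $M_0$
and on $M_y$, so that they agree until a sampled reward differs. This can
happen only at a type 3 state $(f,b)$, with probability at most
$|\rho_b(y)-R_b(y)|$. The run on $M_0$ is independent of $y$. So with $N$
calls, and $y$ uniform, the runs differ with probability at most $N\xi$.
The probability of success is thus at most $(N+12k)\xi$.
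\end{proof}

\begin{remark}
One extra coordinate $z\in[0,1]$ makes these instances satisfy the measure
assumption of \cite{DL08} as well. Double $K$ and the required $H$, let
every transition reset $z$ to $0$, start at $z=0$, and add $az/4$ to the
mean reward. For every policy, this adds $z/2$ to the difference between
the two action values. The states where that difference is below $\epsilon$
in absolute value then have Lebesgue measure at most $4\epsilon$.
Assumption~\ref{ass:holder} and the proof are unaffected.
\end{remark}

\subsection{High dimension: an exponential bound}

Here the hidden word is arbitrary, and $R_b$ is an analytic function of
$\rho_b$ that is extremely close to the identity near zero.

\begin{proposition}\label{prop:high}
There are absolute constants $c,C>0$ such that, for all sufficiently large
$H$,
\[
d/\alpha\ge C\log^3H\quad\Longrightarrow\quad N(H,d,\alpha)\ge e^{cH}.
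\]
\end{proposition}

\begin{proof}
Let $k=\lfloor H/600\rfloor$, $Y=\{\pm1\}^k$ and $\sigma(y)=y$. We choose
$\tau\in(0,1/4]$ below. Let $\CF$ consist of the functions
\[
e^{-\tau m}\,h(c_1y_{i_1}+\dots+c_my_{i_m}),
\]
where $m\ge0$, the $c_j$ are signs, the $i_j$ are indices, and $h$ is
$\{\pm1\}$-valued. There are at most $2(4k)^m$ of them for each $m$. So the
cost is at most $4$ provided that $D\ge\tau^{-1}\log(8k)$.

For $\nu>0$, let $m$ be Poisson with mean $\nu/\sqrt\tau$, and let
$i_1,i_2,\dots$ be independent uniform indices. Then
\[
e^{\mathrm i\nu\rho_b(y)}
=\E\prod_{j=1}^m\bigl(1+\mathrm i\sqrt\tau\,b_{i_j}y_{i_j}\bigr).
\]
The product depends only on $\sum_jb_{i_j}y_{i_j}$ and has modulus at most
$e^{\tau m/2}$. Taking imaginary parts and using \eqref{eq:threshold},
\begin{equation}\label{eq:sine}
\|\sin(\nu\rho_b)\|_\CF\le\E e^{3\tau m/2}\le e^{2\nu\sqrt\tau}.
\end{equation}

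Put $L=2\log(2k)$ and $S(\theta)=\tanh(\sinh(L\cos\theta))$. On the strip
$|\mathrm{Im}\,\theta|\le1/(2L)$ we have
$|\mathrm{Im}(L\cos\theta)|\le\sinh(1/2)<\pi/4$. It follows that
$z=\sinh(L\cos\theta)$ satisfies
$(\mathrm{Im}\,z)^2\le(\mathrm{Re}\,z)^2+1/2$. On this region, $\tanh$ has
no poles and is bounded by an absolute constant $C_0\ge1$. The function $S$
is even and $S(\theta+\pi)=-S(\theta)$, so
$S(\theta)=\sum_{j\ge1}a_j\cos j\theta$. Parseval's identity on the edge of
the strip gives $\sum_ja_j^2e^{j/L}\le4C_0^2$.

Set $\Omega=40C_0$ and $\tau=(4\Omega L)^{-2}$, and define
\[
R_b=\int_0^{\rho_b}S(\Omega x)\,dx
=\sum_{j\ge1}\frac{a_j}{j\Omega}\sin(j\Omega\rho_b).
\]
By \eqref{eq:sine} and Cauchy--Schwarz,
\[
\|R_b\|_\CF\le\sum_{j\ge1}\frac{|a_j|e^{j/(2L)}}{j\Omega}
\le\frac{2C_0}{\Omega}\cdot\frac{\pi}{\sqrt6}<\frac1{12}.
\]
For real $|\theta|\le1$ we have $\sinh(L\cos\theta)\ge k/2$, so
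$|1-S(\theta)|\le2e^{-k}$. Thus $|R_b-\rho_b|\le2e^{-k}$ whenever
$|\rho_b|\le1/\Omega$. By Hoeffding's inequality, that condition fails with
probability at most $2e^{-k/(2\Omega^2)}$. The words are therefore
$(4,\,5e^{-k/(2\Omega^2)})$-masked.

The requirement $D\ge\tau^{-1}\log(8k)$ holds when $C$ is large enough. It
also gives $Z^{1/D}=(48k)^{1/D}\le e$, so Lemma~\ref{lem:reduction}
applies.
\end{proof}

\subsection{Fixed dimension: a superpolynomial bound}

The previous dictionary has too many members of each weight to fit in a
fixed dimension. We now use a structured set of words, for which $R_b$
equals $\rho_b$ exactly at all but a few $y$.

Fix $D>4$, and fix $\delta>0$ with $D(1/4-3\delta)>1+\delta$. Constants in
this subsection depend only on $D$. A matching in a graph is \emph{induced}
if no other edge joins two of its vertices.

\begin{lemma}[after \cite{FLNRRS02,GKK12}]\label{lem:graph}
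Let $m$ be large and $l=2m\lceil1/\delta\rceil$. There is a graph on
$v=2l^m$ vertices whose edges are partitioned into
$n=\lfloor e^{\delta^2m/4}\rfloor$ induced matchings $E_1,\dots,E_n$, each
with $r=\lceil(1/4-\delta)v\rceil$ edges.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, there are
$u_1,\dots,u_n\in\{\pm1\}^m$ with $|\langle u_i,u_j\rangle|\le\delta m$ for
$i\ne j$. Take a left and a right copy of $\{1,\dots,l\}^m$. Let $E_j$ join
the left vertex $x$ to the right vertex $x+u_j$ whenever the latter exists
and $\langle x,u_j\rangle\bmod2m$ lies in $(\delta m,(1-\delta)m)$. The
residues are equidistributed, and at most a fraction $m/l\le\delta/2$ of
the $x$ leave the box. So $|E_j|\ge(1/2-2\delta)l^m$.

For a right vertex $x'$ of $E_j$, the residue of $\langle x',u_j\rangle$
lies in $(m,2m)$. An edge of $E_i$, $i\ne j$, that starts at a left vertex
of $E_j$ ends at a residue in $(0,m)$. Hence $E_j$ is induced. Finally,
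delete surplus edges.
\end{proof}

\paragraph{The words.}
Let $p=\lceil2/\delta\rceil$ and $q=2^p$. A Hamming ball of radius
$(1-\delta)r$ in $\F_q^r$ has at most $2^rq^{(1-\delta)r}$ points. Greedy
selection therefore gives a set $\CC\subset\F_q^r$ of $2^r$ points at
pairwise distance at least $(1-\delta)r$. Put $Y=\CC^n$.

Attach a variable $x_u\in\F_q$ to each vertex $u$, and regard it as $p$
bits. Then $x\in\F_2^t$ with $t=pv$. Let $S_i$ be the set of bits at the
vertices of $E_i$. For $c\in\CC$, with coordinates indexed by $E_i$, and
for $y\in Y$, define
\[
Q_{i,c}(x)=\sum_{e=uu'\in E_i}\Tr(c_ex_ux_{u'}),\qquad
Q_y^j=\sum_{i\le j}Q_{i,y_i},\qquad Q_y=Q^n_y ,
\]
where $\Tr:\F_q\to\F_2$ is the trace. The words have length $k=2^t$, and
their letters are $\sigma_x(y)=(-1)^{Q_y(x)}$. Note that $r\le\delta t/4$
and $n^2=o(t)$. We take $m$, and hence $t$, sufficiently large.

For a polynomial $P$ of degree at most two on $\F_2^t$, let $B_P$ be the
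alternating matrix of its coefficients of degree two, and put
\[
F_P(y)=\E_x(-1)^{P(x)+Q_y(x)}.
\]
We use two standard facts. If $\rank B_P=2h$, then every Fourier
coefficient of $(-1)^P$, including the mean, is $0$ or $\pm2^{-h}$, and
their absolute values sum to $2^h$. Fixing the bits outside a set $S$
leaves a polynomial whose matrix is the principal submatrix $B_P[S]$.

The next lemma is the heart of the construction. It removes the peak of
$F_{Q_{\hat y}}$ at $\hat y$ and leaves a function of very small norm.

\begin{lemma}\label{lem:equality}
There is a dictionary $\CT$ of cost at most $4(n+1)k$ such that, for every
$\hat y\in Y$ and every linear form $\ell$,
\[
\bigl\|F_{Q_{\hat y}+\ell}-\ind[\ell=0]\,\ind[y=\hat y]\bigr\|_\CT
\le2n\,2^{-\delta t}.
\]
\end{lemma}

\begin{proof}
For $1\le i\le j\le n$, define the following functions of $y$:
\begin{gather*}
M_{j,\ell}=\E_x(-1)^{\ell+Q^j_{\hat y}+Q^j_y},\qquad
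\Phi_{i,j,\ell}=\ind[y_i\ne\hat y_i]\,M_{j,\ell},\\
I_j=\ind[y_1=\hat y_1,\dots,y_j=\hat y_j],\qquad I_0=1 .
\end{gather*}
Splitting according to the first block in which $y$ and $\hat y$ differ,
\begin{equation}\label{eq:split}
M_{j,\ell}=\ind[\ell=0]\,I_j+\sum_{i=1}^jI_{i-1}\Phi_{i,j,\ell}.
\end{equation}

Fix the bits outside $S_i$ to values $z$. Since $E_i$ is induced, every
$Q_{i',c}$ with $i'\ne i$ becomes affine in the remaining bits. So
$\Phi_{i,j,\ell}$ is an average over $z$ of functions of the form
\begin{equation}\label{eq:local}
y\mapsto\ind[y_i\ne c]\;
\E\bigl[(-1)^{Q_{i,c}(x)+a(x)+Q^j_y(x)}\,\big|\,x=z\text{ outside }S_i\bigr],
\end{equation}
where $c\in\CC$ and $a$ is affine in the bits of $S_i$. These functions are
indexed by $(i,j,z,c,a)$. Over all $\hat y$ and $\ell$ together, there are
thus at most $n^22^{t+r+1}$ of them.

The matrix of the exponent in \eqref{eq:local} has rank $2p$ times the
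Hamming distance between $c$ and $y_i$. Hence each function takes at most
$2r+1$ values, and is bounded by
$2^{-p(1-\delta)r}\le2^{-(1/4-2\delta)t}$. Let $\CB$ consist of their
thresholds, with both signs, multiplied by the weight
$w=2^{-(1/4-3\delta)t}$. Then $|\CB|\le2^{(1+\delta)t}$, so the choice of
$\delta$ makes the cost of $\CB$ at most $1/2$. By \eqref{eq:threshold},
\[
\|\Phi_{i,j,\ell}\|_\CB\le2^{-\delta t}.
\]

Let $\CP$ consist of the functions $y\mapsto\pm(-1)^{Q_y^j(x)}$ for
$0\le j\le n$ and $x\in\F_2^t$. Then $\|M_{j,0}\|_\CP\le1$. Let $\CT_j$
consist of the products of one member of $\CP$ and at most $j$ members of
$\CB$. The cost of $\CT=\CT_n$ is at most $2|\CP|\le4(n+1)k$.

We claim that $\|I_j\|_{\CT_j}\le2$. This is clear for $j=0$. For $j\ge1$,
solve \eqref{eq:split} with $\ell=0$ for $I_j$. By induction,
\[
\|I_j\|_{\CT_j}\le1+2n\,2^{-\delta t}\le2 .
\]
Now \eqref{eq:split} with $j=n$ proves the lemma.
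\end{proof}

The agent need not write one of the words $\sigma(\hat y)$. We deal first
with arbitrary quadratic phases, and then with arbitrary guesses.

Let $\Gamma$ be the graph on the $t$ bits in which two bits are adjacent
when their vertices are. Its degrees are at most $pn$, and every $B_{Q_y}$
is supported on its edges. For a constant $\kappa$, let $\CH$ be the
dictionary of the following functions, all of weight $1$:
\begin{itemize}
\item[(i)] all $\{\pm1\}$-valued functions of at most $2^\kappa$ letters of
$\sigma(y)$;
\item[(ii)] the thresholds, with both signs, of the functions
\[
y\mapsto\E\bigl[(-1)^{P'(x)+Q_y(x)}\,\big|\,x=z\text{ outside }S_i\bigr],
\]
for all $i$ and $z$, where $P'$ has degree at most two in the bits of
$S_i$ and $B_{P'}$ is supported on $\Gamma$.
\end{itemize}
In (ii) there are at most $n2^{t+1}2^{rp^2}$ underlying functions, and each
takes $O(t)$ values. So $\CF=\CH\cup\CT$ has cost $k^{O(1)}$.

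\begin{lemma}\label{lem:quadratic}
Fix a positive integer $h\le\kappa/2$. For large $t$ and every $P$ of
degree at most two, there is a function $\tilde F_P$ that differs from
$F_P$ at no more than one $y$ and satisfies
$\|\tilde F_P\|_\CF\le2^{-h}$.
\end{lemma}

\begin{proof}
Let $B=B_P$. Start from $S=\emptyset$, and add two bits at a time, keeping
$S$ independent in $\Gamma$ and $B[S]$ nonsingular. Stop when $|S|=2h$ or
when no pair can be added.

\emph{Case 1: $|S|=2h$.} For every $y$ we have $B_{P+Q_y}[S]=B[S]$.
Conditionally on the bits outside $S$, the mean of $(-1)^{P+Q_y}$ is
therefore bounded by $2^{-h}$. It depends on $y$ only through $2^{2h}$
letters. By (i), $\|F_P\|_\CF\le2^{-h}$.

Otherwise, let $S^+$ consist of $S$ and its neighbours, and form the
alternating matrix
\[
B'=B+B[\cdot,S]\,B[S]^{-1}B[S,\cdot].
\]
If distinct bits $a,a'\notin S^+$ are not adjacent, then $B'_{aa'}=0$.
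Indeed, the Schur complement formula would otherwise allow us to add them
to $S$. Obtain $B_1$ from $B'$ by zeroing the rows and columns in $S^+$.
Then $B_1$ is supported on $\Gamma$, and
\[
\rank(B+B_1)\le|S|+2|S^+|\le h_1:=2h+4h(pn+1).
\]
Let $P_1$ be a polynomial with matrix $B_1$. Expanding $(-1)^{P+P_1}$ in
characters gives $F_P=\sum_\ell c_\ell F_{P_1+\ell}$ with
$\sum_\ell|c_\ell|\le2^{h_1/2}$.

\emph{Case 2: for some $i$, every $c\in\CC$ has
$\rank\bigl((B_1+B_{Q_{i,c}})[S_i]\bigr)\ge h_1+2h$.} Since
$B_{Q_y}[S_i]=B_{Q_{i,y_i}}[S_i]$, each $F_{P_1+\ell}$ is an average of
functions underlying (ii) that are bounded by $2^{-h_1/2-h}$. By
\eqref{eq:threshold}, $\|F_P\|_\CF\le2^{-h}$ again.

\emph{Case 3: for each $i$, some $\hat y_i\in\CC$ has
$\rank\bigl((B_1+B_{Q_{i,\hat y_i}})[S_i]\bigr)<h_1+2h$.} Every edge of
$\Gamma$ lies inside exactly one $S_i$. So $B_1+B_{Q_{\hat y}}$ is the sum
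of these $n$ submatrices, padded with zeros, and
\[
\rank(B+B_{Q_{\hat y}})\le h_1+n(h_1+2h)=O(n^2)=o(t).
\]
Hence $F_P=\sum_\ell c'_\ell F_{Q_{\hat y}+\ell}$ with
$\sum_\ell|c'_\ell|\le2^{o(t)}$. Put
$\tilde F_P=F_P-c'_0\ind[y=\hat y]$. By Lemma~\ref{lem:equality}, its norm
is at most $2^{o(t)}\cdot2n\,2^{-\delta t}\le2^{-h}$.
\end{proof}

For a real function $u$ on $\F_2^t$, the Gowers norm is defined by
\[
\|u\|_{U^3}^8=\E_{x,z_1,z_2,z_3}\prod_{\omega\in\{0,1\}^3}
u(x+\omega_1z_1+\omega_2z_2+\omega_3z_3).
\]
It satisfies $|\E\,u(-1)^P|\le\|u\|_{U^3}$ for all $P$ of degree at most
two. We need the following converse \cite[Corollary 1.6]{GGMT}, which goes
back to \cite{Sam07}.
\begin{quote}
For every $\eta>0$ there is $A=A(\eta)$, independent of $t$, such that if
$|u|\le1$ and $|\E\,u(-1)^P|\le1/A$ for all $P$ of degree at most two, then
$\|u\|_{U^3}\le\eta$.
\end{quote}

\begin{lemma}\label{lem:masked}
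For large $t$, the words $\sigma(y)$ are $(k^{O(1)},\,2k/|Y|)$-masked.
\end{lemma}

\begin{proof}
Set $\eta=1/1600$ and $A=A(\eta)$. Choose $h$ with $A2^{-h}\le1/40$, and
then $\kappa\ge2h$ with $7\cdot2^{-\kappa}\le\eta^8$. Let
$b:\F_2^t\to\{\pm1\}$ be a guess.

Let $\phi(x)=x^2/2$ for $|x|\le20$, and $\phi(x)=20|x|-200$ otherwise. Let
$g$ minimise $\E\phi(b-g)$ over the convex hull of the functions
$\pm A(-1)^P$, with $P$ of degree at most two. Write
\[
b=g+u+e,\qquad u=\phi'(b-g).
\]
Then $|u|\le20$ and $20|e|\le\phi(b-g)$. Comparison with $g=0$ gives
$\E\phi(b-g)\le1/2$, so $\E|e|\le1/40$. First-order optimality and
$u(b-g)\ge0$ give
\[
A\max_P|\E\,u(-1)^P|\le\E\,ug\le\E\,ub\le20 .
\]
Hence $\|u\|_{U^3}\le20\eta$. We bound the contributions of $e$, $u$ and
$g$ to $\rho_b(y)=\E_xb(x)\sigma_x(y)$ in turn.

The contribution of $e$ has norm at most $\E|e|\le1/40$, because
$\pm\sigma_x\in\CH$.

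For $u$, let $\Lambda:\F_2^\kappa\to\F_2^t$ be a uniformly random affine
map. Then
\[
\E_xu(x)\sigma_x(y)=\E_\Lambda\bigl[\E_\omega u(\Lambda\omega)\sigma_{\Lambda\omega}(y)\bigr].
\]
The bracket depends on at most $2^\kappa$ letters. It is bounded by
$\|u\circ\Lambda\|_{U^3}$, since $Q_y\circ\Lambda$ has degree at most two.
Three random directions in $\F_2^\kappa$ are linearly dependent with
probability at most $7\cdot2^{-\kappa}$. When they are independent,
$\Lambda$ maps the base point and the directions to independent uniform
vectors. Therefore
\[
\E_\Lambda\|u\circ\Lambda\|_{U^3}^8\le20^8(\eta^8+7\cdot2^{-\kappa})\le2(20\eta)^8 .
\]
By (i) and Jensen's inequality, this contribution also has norm at most
$1/40$.

By Carath\'eodory's theorem, $g=\sum_Pc_P(-1)^P$ with at most $k+1$ terms
and $\sum_P|c_P|\le A$. Its contribution is $\sum_Pc_PF_P$. Replace each
$F_P$ by the function $\tilde F_P$ of Lemma~\ref{lem:quadratic}. The result
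has norm at most $A2^{-h}\le1/40$.

Let $R_b$ be the sum of the three contributions after this replacement.
Then $\|R_b\|_\CF\le3/40<1/12$, and $R_b=\rho_b$ except at $k+1$ or fewer
points. Thus $\E_y|\rho_b-R_b|\le\frac{13}{12}(k+1)/|Y|\le2k/|Y|$.
\end{proof}

\begin{proposition}\label{prop:fixed}
Let $d>4\alpha$. There is $c>0$ such that, for all sufficiently large $H$,
\[
N(H,d,\alpha)\ge H^{(\log H)^{c/\log\log\log H}} .
\]
In particular, no algorithm uses a number of calls polynomial in $H$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:reduction} and~\ref{lem:masked}, there is a constant
$C\ge1$ such that
\[
H\ge k^C\quad\Longrightarrow\quad
N(H,d,\alpha)\ge\frac{2^{rn}}{4k}-12k .
\]
Take the largest $m$ for which $k^C\le H$. We have
$t=2p(2m\lceil1/\delta\rceil)^m$, which grows by a factor $O(m)$ when $m$
increases by one. So $r=\Omega(m^{-1}\log H)$ and
$m=\Theta(\log\log H/\log\log\log H)$. Since $n=e^{\Omega(m)}$ and
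$k\le H$, the lower bound is at least $H^{e^{\Omega(m)}}$.
\end{proof}

\section{Discussion}\label{sec:disc}

Smooth optimal action gaps guarantee that a small classifier represents a
good policy. We have shown that they do not guarantee that a simulator can
find it efficiently. For Lipschitz gaps, the problem is polynomial in one
dimension and superpolynomial in five or more. Taking $H$ as large as
Proposition~\ref{prop:high} allows gives a cost of
$\exp(\exp(\Omega(d^{1/3})))$, where smooth action values would cost only
$\exp(O(d^{4/3}))$. Consequently, the conditions on intermediate policies
in analyses such as \cite{DL08,LGM16} cannot be replaced by smoothness of
the optimal gaps, whatever algorithm is used.

Several questions remain. The range $2\le d/\alpha\le4$ is not settled
here. The constant $2$ comes from the square-root loss in a misspecified
linear model, and the constant $4$ from the size of the induced matchings.
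We do not know whether either is the true threshold.

The growth rate in a fixed dimension is also open.
Proposition~\ref{prop:fixed} gives a mildly superpolynomial bound, whereas
evaluating all grid policies costs $\exp(O(H^{d/\alpha}))$ calls.

Finally, the hard instances have very irregular dynamics, which is how they
combine smooth gaps with rough values. It would be useful to find a
condition on the dynamics that restores polynomial complexity without
making the value function smooth.

\end{document}
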